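# A Sharp Exponent for the Loss of Tightness in Moment-SOS Layers with Gaussian Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization layer built on a semidefinite relaxation returns certified solutions and gradients as long as the relaxation is tight. We determine how often tightness fails in the Moment-SOS hierarchy. We consider a fixed compact manifold of dimension at least three, defined by polynomial equations that satisfy the Abadie constraint qualification, and a nondegenerate Gaussian cost of fixed degree at least four. We prove that the relaxation of order $r$ fails to be tight with probability $r^{-28+o(1)}$. The exponent is independent of the manifold and the degree. It is also exact for Gaussian quadratic costs on $\mathrm{SO}(3)$, the cost space of matrix-weighted localization. Consequently, order $T^{1/28+o(1)}$ is necessary and sufficient to certify, with fixed confidence, all $T$ solves of a training run whose bounded costs receive fresh Gaussian perturbations. The constants are not explicit.

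## I. Introduction

A learning pipeline that contains a non-convex optimization problem needs the derivative of its global minimizer. Holmes, Dümbgen and Barfoot [1] obtain this derivative by solving a semidefinite relaxation and differentiating the optimality conditions. Their guarantee assumes that the relaxation is tight. When it is not, they suggest adding redundant variables and constraints, in the manner of the Moment-SOS hierarchy [2].

Training presents the layer with a long stream of costs that are not known in advance. The designer therefore needs to know how far up the hierarchy to go so that none of these solves fails. Nie's theorem [3] says that almost every cost is solved at some finite order, but it does not describe the distribution of that order.

### A. Contributions

We determine the tail exponent of this distribution in two settings:

- **(S1)** The feasible set is a compact manifold of dimension $n\ge3$, as specified in Section III-B. The costs are all polynomials of degree at most $d$, where $d\ge4$.
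- **(S2)** The feasible set is $\mathrm{SO}(3)\subset\mathbb R^9$, with its orthogonality and handedness equations. The costs are all polynomials of degree at most two.

Eliminating the translation from the localization problem of [1] gives a cost of type (S2) [5]. In both settings, a nondegenerate Gaussian cost fails to be certified at order $r$ with probability $r^{-28+o(1)}$.

The exponent is large because poor conditioning alone does not destroy tightness. Failure at this rate is produced by costs that are flat in three directions at once. Most of the proof shows that costs with two flat directions do not fail more often. This requires a quantitative, local form of Hilbert's theorem on ternary quartics.

### B. Outline

Sections II and III cover earlier work and background. Section IV states the main theorem. Section V constructs local sums of squares, and Section VI bounds the volume of the costs for which the construction fails. Section VII proves the theorem, and Section VIII concludes.

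## II. Related Work

### A. Tightness and Finite Convergence

Cifuentes et al. [4] give conditions under which tightness survives small perturbations. Brynte et al. [5] show that the standard relaxation on $\mathrm{SO}(3)$ can fail, and observe that failures are rare. Kriel and Schweighofer [6] bound the order of finite convergence under uniform separation and growth assumptions. Huang [7] gives an explicit bound in terms of quantitative optimality conditions.

### B. Random Costs

The closest work is that of Baldi, Kozhasov and Slot [8], on Gaussian forms on the sphere $S^n$. They show that the relaxation gap is smaller than any fixed power of $1/r$ outside an event of probability $O(r^{-2/3+\varepsilon})$. For $n\ge4$, they show that it is at least $cr^{-4}$ with probability at least $cr^{-280}$. A gap of order $r^{-4}$ is the worst possible on the sphere [9].

They also announce, with a Lean certificate, that the expected gap for Kostlan forms with $n\ge4$ is $r^{-32}$ up to logarithms. The number $28=32-4$ is implicit in that statement. However, a bound on the expected gap does not control the probability of small nonzero gaps, so it gives no upper bound on the probability that tightness fails. Our lower bound follows their idea of planting a Choi–Lam polynomial near a degenerate minimizer.

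### C. Sums of Squares of Smooth Functions

Bach and Rudi [10] obtain approximate certificates by approximating smooth sums of squares, and we use the same principle. The rescaling and elimination of variables in Section VI come from Fefferman and Phong [11]. Our analysis in two variables uses Ferrari's resolvent cubic. The underlying normal form of a quartic also appears in the proof of Hilbert's theorem by Pfister and Scheiderer [12].

## III. Background

### A. Notation

We abbreviate "sum of squares" to SOS. We write $g\cdot g=\sum_i g_i^2$, without conjugation, and $a_+=\max(a,0)$. The relations $A\lesssim B$ and $A=O(B)$ have the same meaning, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$ hold. Holomorphic functions are real at real points unless stated otherwise. A *positive unit* is a holomorphic function that is positive at real points and is bounded together with its reciprocal.

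### B. Semidefinite Relaxations

Let $X=\{x\in\mathbb R^N:\gamma_1(x)=\dots=\gamma_J(x)=0\}$ be nonempty and compact, with polynomial $\gamma_l$. We assume the Abadie constraint qualification everywhere: $X$ is a smooth manifold of dimension $n$, and the constraint Jacobian has rank $N-n$ on $X$. Redundant constraints are allowed. Let $\mathcal L$ be the space of costs, and let $f^*=\min_X f$.

Let $\Sigma_r$ consist of the polynomials $g\cdot g+\sum_l\lambda_l\gamma_l$ with $\deg g\le r$ and $\deg(\lambda_l\gamma_l)\le2r$. The relaxation of order $r$ has value
$$f_r=\sup\{a: f-a\in\Sigma_r\}\le f^*.$$
We say that order $r$ **certifies** $f$ if, for some $x^*\in X$ and $\delta>0$,
$$f-f(x^*)-\delta|x-x^*|^2\in\Sigma_r. \tag{1}$$

This is what a differentiable layer needs. It implies that $f_r=f^*$ and that $x^*$ is the unique global minimizer, with positive definite Hessian on $X$. Every optimal solution of the moment relaxation has mean $x^*$ and zero variance. By compactness and the implicit function theorem, the global solution map is smooth near $f$, and implicit differentiation at $x^*$ gives its Jacobian.

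### C. Classical Tools

Besides standard complex analysis and approximation theory, we use the following results.

1. A nonnegative polynomial of degree four in two variables is SOS (Hilbert).
2. A polynomial that is strictly positive on $X$ belongs to some $\Sigma_r$ [13].
3. A symmetric matrix polynomial of degree at most $2D$ that is positive semidefinite on $[-1,1]$ equals $S_0+(1-x^2)S_1$, with SOS matrices $S_i$ of degree at most $2D$ [14].
4. A monic, real-rooted polynomial whose coefficients are analytic in one real variable has roots that can locally be labelled analytically (Rellich). Its ordered roots are therefore locally Lipschitz.
5. A matrix function that is holomorphic near the unit circle, and sufficiently close there to a constant invertible matrix, factors uniquely as $UW_-$. Here $U$ is holomorphic and invertible inside, $W_-$ is holomorphic and invertible outside, and $W_-(\infty)=I$. The factors are bounded and depend holomorphically on parameters [15].
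6. Let $E,E'$ be compact subsets of an irreducible complex algebraic variety, with $E$ nonpluripolar. Then $\sup_{E'}|g|\le C^{\deg g}\sup_E|g|$ for all polynomials $g$ [16]. A full-dimensional real piece of the smooth locus is nonpluripolar.

## IV. Probability of Certification

**Theorem 1 (Failure Exponent).** *Assume (S1) or (S2), and let $f$ be a nondegenerate Gaussian element of $\mathcal L$. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $r\ge1$,*
$$c\,r^{-28}\le \mathbb P\big(f^*-f_r\ge c\,r^{-4}\big)\le\mathbb P\big(\text{order } r\text{ does not certify } f\big)\le C\,r^{-28+\varepsilon}.$$
*The constants depend only on the constraints, $\mathcal L$, the covariance, a bound on the mean, and $\varepsilon$.*

In particular, the least certifying order has a finite moment of order $a>0$ exactly when $a<28$.

**Corollary 2 (Certification Throughout Training).** *Assume (S1) or (S2). Suppose that $T$ costs are chosen adaptively from a fixed bounded set. After it is chosen, each receives an independent Gaussian perturbation with a fixed nondegenerate law. Let $0<\beta\le\frac12$. Then every order $r\ge C_\varepsilon(T/\beta)^{1/28+\varepsilon}$ certifies all the perturbed costs with probability at least $1-\beta$. Any order with this property is at least $c(T/\beta)^{1/28}$.*

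*Proof.* Theorem 1 applies to each solve conditionally on the past. A union bound gives sufficiency. The probability that all solves succeed is at most $(1-cr^{-28})^T$, which gives necessity. ∎

**Remark 1 (Origin of the Exponent).** Suppose that a function of three variables looks like a general quartic on a ball of radius $t$. Then its 3 linear, 6 quadratic and 10 cubic coefficients have sizes $t^3$, $t^2$ and $t$. There are about $t^{-3}$ balls, so this event has probability about $t^{9+12+10-3}=t^{28}$. The smallest scale that order $r$ can resolve is $t\asymp1/r$.

## V. Local Sums of Squares

### A. Resolution at a Given Scale

Let $\mathcal F_m(K)$ consist of the functions that are holomorphic and bounded by $K$ on the ball of radius $1/K$ in $\mathbb C^m$, and nonnegative at its real points. Let $k\ge2$ be a parameter.

**Definition 3 (Resolution).** A family of functions $f$, each with its own $k$, real point $x$ and scale $\rho\le1$, is *resolved at $x$ at scale $\rho$* if the following holds. For all $M,\eta>0$ there is $C$ such that each member has an SOS polynomial $\sigma$ of degree at most $C$ with
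$$|f-\sigma|\le Ck^{-M}\quad\text{on the real ball } B(x,k^{-\eta}\rho/C).$$

All statements about resolution below are uniform for fixed $K$. In proofs we fix $M$ and $\eta$, and use three conventions.

- Since $M$ and $\eta$ are arbitrary, we may lose a factor $k^{-O(\eta)}$ in the scale, or replace $M$ by a fixed fraction of itself.
- It suffices to find $f=g\cdot g+O(k^{-M})$ with $g$ holomorphic and bounded on a complex ball of the stated size. Taylor truncation then gives $\sigma$. Hence resolution is preserved by positive units and by holomorphic coordinate changes that are bounded together with their inverses.
- To prove uniformity, it suffices to treat a subsequence of any sequence with $k\to\infty$. Limits and $o(1)$ refer to such a sequence, and we pass to subsequences without comment.

**Lemma 4 (One Variable).** *Functions in $\mathcal F_1(K)$ are resolved at $0$ at scale $1$. The same holds for positive semidefinite matrix functions of fixed size, using SOS matrices.*

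*Proof.* On an interval of length $\asymp k^{-\eta}$, take the Taylor polynomial of degree $\lceil M/\eta\rceil$. Add $O(k^{-M})I$ to make it positive semidefinite, and apply Tool 3. ∎

**Lemma 5 (Splitting).** *Let $f\in\mathcal F_m(K)$. Suppose that some derivative of order at most three has modulus at least $1/K$ at a real point $x$ with $|x|\le1/(2K)$. Then, on a ball of fixed radius about $x$, either $f$ is a positive unit, or there is a coordinate $z$ such that*
$$f(u,z)=F(u)+e(u,z)\,(z-z_*(u))^2.$$
*Here $u$ denotes the other coordinates, $e$ is a positive unit, $z_*$ is the unique local solution of $\partial_zf=0$, and $F\ge0$. In particular, if $m=2$, then $f$ is resolved at $x$ at scale $1$.*

*Proof.* By compactness, it suffices to consider a convergent sequence with $f(x)\to0$. A nonnegative function with zero value and zero Hessian also has zero first and third derivatives. The limiting Hessian is therefore nonzero and positive semidefinite, so it has a positive diagonal entry. Apply the implicit function theorem and Taylor's formula in that coordinate. The last assertion follows from Lemma 4. ∎

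### B. Prepared Quartics

A *prepared quartic* is a function
$$P(x,y)=y^4+a(x)y^2+b(x)y+c(x)$$
whose coefficients are holomorphic and bounded by $K$ on $|x|<1/K$, and which is nonnegative for real $x$ and all real $y$. For every $s$,
$$P=(y^2+s)^2+\begin{pmatrix}y&1\end{pmatrix}N(s)\begin{pmatrix}y\\1\end{pmatrix},\qquad N(s)=\begin{pmatrix}a-2s&b/2\\b/2&c-s^2\end{pmatrix}. \tag{2}$$

For real $x$, write $P=((y-\mu)^2+\nu_1^2)((y+\mu)^2+\nu_2^2)$ with $\nu_i\ge0$. The monic cubic $\Delta(x,s)=\frac12\det N(s)$ has the roots
$$s_1=-\mu^2-\nu_1\nu_2\ \le\ s_2=-\mu^2+\nu_1\nu_2\ \le\ s_3=\mu^2+\tfrac12(\nu_1^2+\nu_2^2). \tag{3}$$

We have $N(s)\succeq0$ exactly when $s_1\le s\le s_2$. Indeed, at $s_1$ and $s_2$ the diagonal entries are $(\nu_1\pm\nu_2)^2$ and $\mu^2(\nu_1\mp\nu_2)^2$, and $N$ is concave in $s$. Outside this interval, $\det N\ge0$ requires $s\ge s_3$, and then a diagonal entry is negative.

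A *separator* is a function $s(x)$ with $s_1\le s\le s_2$. By Tool 4, if an analytic function $s$ meets both $s_1$ and $s_2$ at one point, then $\Delta(x,s(x))$ has at least a double zero there.

We call $P$ *strip-resolved at scale $\rho$* if Definition 3 holds in the following stronger form. The squared polynomials have degree at most two in $y$, and the error bound holds for each coefficient in $y$ when $|x|\le k^{-\eta}\rho/C$. No scale is then imposed on $y$. By (2) and Lemma 4, a separator that is holomorphic and bounded on a fixed disc makes $P$ strip-resolved at scale $1$.

**Lemma 6 (From Balls to Strips).** *Let $P$ be prepared, and let $\rho'\le\rho$ and $k^{-2}\le\rho<1/K$. Suppose that $P=\sigma+O(k^{-M})$ on the real ball $B(0,\rho)$, where $\sigma$ is SOS of bounded degree and $M$ is large. Suppose also that the roots of $P(x,\cdot)$ are $o(\rho)$, uniformly for complex $|x|\le\rho'$. Then, coefficientwise in $y$,*
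$$P=w\cdot w+O(k^{-cM})\qquad(|x|\le\rho'/2),$$
*where $c>0$ is absolute and $w$ is quadratic in $y$, with bounded holomorphic coefficients.*

*Proof.* Replace $P$ by $\rho^{-4}P(\rho'x,\rho y)$, and rescale $\sigma=g\cdot g$ in the same way. Then $P\to y^4$. The polynomial vector $g$ is bounded, so it converges to $y^2$ times a constant unit vector. The two-constants theorem gives $g\cdot g-P=O(k^{-cM})$ for complex $|x|\le\frac12$ and $|y|\le2$. By Weierstrass preparation, $g\cdot g=eP'$, where $e$ is a unit for $|y|\le1$ and $P'$ is a monic quartic with $P'=P+O(k^{-cM})$.

Choose real symmetric anticommuting matrices $E_i$ with $E_i^2=I$, and put $\Gamma=\sum g_iE_i$. Then $\Gamma\Gamma^\top=(g\cdot g)I$. Tool 5 gives $\Gamma/y^2=UW_-$ on $|y|=1$, with factors that are real by uniqueness. The matrix $W=y^2W_-=U^{-1}\Gamma$ is entire in $y$, so it is a monic quadratic polynomial. Moreover,
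$$WW^\top/P'=e\,U^{-1}U^{-\top}.$$
The left side is holomorphic outside the circle and tends to $I$ at infinity. The right side is holomorphic inside. Liouville's theorem gives $WW^\top=P'I$, and we take $w$ to be the first row of $W$. ∎

For a real point $z=(x,y)$, define
$$t(z)=\max_{|\alpha|\le3}|\partial^\alpha P(z)|^{1/(4-|\alpha|)}.$$
The roots of $P(x,\cdot)$ are $O(t(0)+|x|)$.

**Lemma 7 (Natural Scale).** *A prepared quartic with $t(0)>0$ is strip-resolved at scale $\min(1,t(0))$.*

*Proof.* Rescale both variables so that $t(0)\asymp1$. Let $R$ be the largest modulus of a root of $P(0,\cdot)$.

If $R\ge k^{-\eta}$, pass to $R^{-4}P(R^4x,Ry)$, which has bounded coefficients. In the limit, $s_1(0)<s_3(0)$. If $s_1(0)<s_2(0)$ in the limit, a constant is a separator on a fixed interval. Otherwise $s_3$ is a simple root, and $(s_1+s_2)/2=(a/2-s_3)/2$ is a holomorphic separator.

If $R<k^{-\eta}$, apply Lemma 5 and then Lemma 6, with $\rho\asymp k^{-\eta/2}$ and $\rho'=k^{-4\eta}$. ∎

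The remaining separators come from comparing Chebyshev alternation with a count of zeros.

**Lemma 8 (Alternation).** *Let $m\ge2$ be even, let $t>0$, and put $\omega=(t^2+x^2)^{m/2}$. Let $\ell_-\le\ell_+$ be functions such that $\ell_\pm/\omega$ are continuous on the circle $\mathbb R\cup\{\infty\}$. Among polynomials of degree at most $m$, let $q$ minimize*
$$\max\ \operatorname{dist}\big(q,[\ell_-,\ell_+]\big)/\omega .$$
*Suppose that a polynomial $\Pi$ of degree at most $2m+2$ is nonzero at every finite point where $q<\ell_-$. Suppose also that $\Pi$ vanishes wherever $q$ meets an edge $\ell_\pm$, and vanishes doubly wherever $q$ meets both. At infinity, meeting refers to the quotients by $\omega$, and $\Pi$ vanishes to order $2m+2-\deg\Pi$. Then $\ell_-\le q\le\ell_+$.*

*Proof.* Suppose that the minimum is positive. Among the points of maximal violation, the sign of the violation changes at least $m+2$ times around the circle. Otherwise, a polynomial of degree at most $m$ would match these signs, and subtracting a small multiple of it would improve $q$.

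During each sign change, $q$ crosses both edges. Thus $\Pi$ has at least $2m+4$ zeros with multiplicity, and so vanishes identically. This is impossible, since $q<\ell_-$ at some finite point. ∎

### C. A Local Form of Hilbert's Theorem

The next result improves the scale in Lemma 7 from $t$ to $\sqrt t$.

**Proposition 9 (Square-Root Gain).** *Let $P$ be prepared and let $h\in[1/k,1]$. Suppose that the degree-four Taylor polynomial of $P$ at the origin has distance at least $1/K$ from $y^4$. Suppose also that $t(z)\ge h^2$ for all real $|z|\le1/(2K)$. Then $P$ is strip-resolved at scale $h$.*

*Proof.* Add $k^{-M}$ to $P$. By Lemma 7, we may assume that $t(0)<k^{-\eta}$. For any $\rho\in[k^{-\eta/2},k^{-\eta/4}]$, the function $\rho^{-4}P(\rho x,\rho y)$ converges locally uniformly on $\mathbb C^2$ to a nonnegative quartic form $H\ne y^4$. The roots (3) for $H$ are $\kappa_1x^2\le\kappa_2x^2\le\kappa_3x^2$.

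**Case 1: $\kappa_2<\kappa_3$.**

*Choice of scale.* Let $\mathcal D(x)$ be the discriminant of $\Delta$. It is bounded and holomorphic. Since $P\ge k^{-M}$, we have $\nu_i^2\gtrsim k^{-M}$, and hence $\mathcal D(\rho)\gtrsim k^{-2M}\rho^8$ throughout our range of $\rho$. Its Taylor terms beyond a fixed degree are therefore negligible for $|x|\le3\rho$.

The logarithms of the moduli of the remaining terms are affine functions of $\log\rho$ with distinct integer slopes. We can thus choose $\rho$ so that one term exceeds all the others by a fixed power of $k$. Rescale by this $\rho$.

On the annulus $\frac13<|x|<3$, the discriminant is now a monomial times $1+o(1)$. One root, $\sigma_3\to\kappa_3x^2$, is separated from the other two and is holomorphic. The squared difference of the other two roots is also a monomial times $1+o(1)$. It is positive at $x=\pm1$, so its exponent is even. These two roots are therefore holomorphic on the annulus, and
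$$\sigma_2-\sigma_1=2\delta x^j(1+o(1))$$
for a fixed integer $j$ and some $\delta>0$. Put $\kappa=(\kappa_2-\kappa_1)/2$. Then $\delta\to\kappa$, and $j=2$ if $\kappa>0$.

*Extension to infinity.* Splitting the Laurent series of a logarithm gives $\sigma_2-\sigma_1=2\delta x^juv$. Here $u$ is holomorphic and nonzero on the disc, and $v$ is holomorphic and nonzero on the exterior, including infinity. Both tend to $1$. A second splitting gives
$$(\sigma_1+\sigma_2)/(2u)=\alpha+\beta,$$
where $\alpha\to(\kappa_1+\kappa_2)x^2/2$ is holomorphic on the disc, and $\beta\to0$ is holomorphic outside with $\beta(\infty)=0$.

In the coordinate $q=s/u-\alpha$, the two roots become $\tau_\pm=\beta\pm\delta x^jv$, which extend to the exterior. Define $\ell_-,\ell_+$ to be $s_1/u-\alpha$ and $s_2/u-\alpha$ on $[-1,1]$, and to be the smaller and larger of $\tau_\pm$ outside.

*Counting zeros.* Choose an even $m\ge\max(j,2)$, and take $q$ as in Lemma 8 with $t=1$. After division by $\omega$, the edges converge uniformly to $\pm\kappa x^2/\omega$. The violation of the zero polynomial tends to zero, and so does that of $q$. Hence $q\to\lambda x^2$ with $|\lambda|\le\kappa$.

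Put $s=u(\alpha+q)$. On the annulus, $(\sigma_3-s)/x^2$ tends to a positive constant. Factor it as $e_+e_-$, with nonvanishing interior and exterior factors. Then
$$\Pi:=\frac{\Delta(x,s(x))}{u^2e_+}=-x^2e_-(q-\tau_+)(q-\tau_-).$$
The first expression is holomorphic on the disc. The second is holomorphic outside and is $O(|x|^{2m+2})$. Thus $\Pi$ is a polynomial of degree at most $2m+2$. The two expressions show that it satisfies the hypotheses of Lemma 8. Hence $s$ is a bounded holomorphic separator on $[-1,1]$, which settles this case.

**Case 2: $\kappa_2=\kappa_3$.**

By (3), $H=(x^2+y^2)^2$ after a fixed scaling of $x$. Rescale by $\rho=k^{-\eta/2}$, so that $P\to H$ and $t(0)\lesssim k^{-\eta/2}$. The Laplacian of $P$ has a unique critical point $z_0$ near the origin, and $|z_0|\lesssim t(0)$. Put $t=t(z_0)$. Then $h^2\lesssim t\lesssim t(0)$.

It suffices to show that $P$ is resolved at $z_0$ at scale $\sqrt t$. Indeed, if $t(0)\ge k^{-2\eta}\sqrt t$, Lemma 7 already proves the proposition. Otherwise, Lemma 6 applies with $\rho\asymp k^{-\eta}\sqrt t$ and $\rho'=k^{-2\eta}\sqrt t$.

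Let $\Phi(\xi)=\lim t^{-4}P(z_0+t\xi)$. This is a nonnegative quartic with leading form $H$ and harmonic cubic part, and $\Phi\ne H$.

In cases (a) and (b) below, we centre at $z_0$ and rotate if needed. We then apply Weierstrass preparation and remove the $y^3$ term. This replaces $\Phi$ by a translate in $y$, and leaves it unchanged in case (b). Write $s_i^\Phi$ for the roots (3) of $\Phi$. The rescalings of $P$ at scales between $t$ and $1$ that are much larger than $t$ converge to $H$. Therefore
$$s_i(x)=t^2s_i^\Phi(x/t)+o(t^2+x^2)\quad\text{uniformly on }[-1,1]. \tag{4}$$

*(a) The cubic part of $\Phi$ is nonzero.* It is then not divisible by $x^2+y^2$, and translation preserves this property.

By Hilbert's theorem, $\Phi$ is a sum of squares of quadratics. Rotate the summands so that only one contains $y^2$. Since there is no $y^3$ term, this summand is $y^2+\bar s(x)$, and $\bar s$ is a separator for $\Phi$ of degree at most two.

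Every such separator has $x^2$-coefficient less than $1$. The coefficient is at most $\kappa_2=1$. If it were $1$, the nonnegative polynomial $\Phi-(y^2+\bar s)^2$ would have degree at most three, and hence at most two. The cubic part of $\Phi$ would then be divisible by $x^2+y^2$.

On the annulus, the root $\sigma_1\to-x^2$ is holomorphic. Write $\sigma_1=\alpha+\tau$, where $\alpha$ collects the Laurent terms of degree at least three. Use the edges $s_1-\alpha$ and $s_2-\alpha$ on $[-1,1]$. Continue the lower edge by $\tau$. Continue the upper edge continuously by $x^2$ plus a constant on each side.

Take $q$ as in Lemma 8, with $m=2$ and our $t$. By (4), the violation of $t^2\bar s(x/t)$ tends to zero. Hence $t^{-2}q(tx)$ converges to a separator for $\Phi$. It follows that $q\to\lambda x^2$ with $\lambda<1$, so $q$ does not meet the upper edge on $|x|\ge1$ or at infinity.

Put $s=\alpha+q$. On the annulus, $(s-\sigma_2)(s-\sigma_3)$ is holomorphic and tends to $(1-\lambda)^2x^4$. Factor it as $x^4e_+e_-$. Then
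$$\Pi=\Delta(x,s(x))/e_+=x^4e_-(q-\tau)$$
is a polynomial of degree at most six. Lemma 8 shows that $s$ is a separator on $[-1,1]$.

*(b) The cubic part vanishes, and $\Phi$ is not $(x^2+y^2-c_0)^2$ with $c_0>0$.* Regard $\Phi$ as a quadratic form in $(1,x,y,x^2+y^2)$. The S-lemma for one indefinite equality constraint [18], followed by completing the square, gives
$$\Phi=(x^2+y^2-c_0)^2+Q(x,y),$$
with $Q\ge0$ of degree at most two. We may assume $Q\ne0$. Indeed, if $Q=0$, then $c_0<0$, and we can rewrite $\Phi$ using $c_0=0$.

Suppose first that $Q$ is nonconstant. Rotate so that $Q=a_0(y-y_0)^2+Q_1(x)$, with $a_0>0$ and $Q_1\ge0$. Put
$$w=x^2+y_0^2-c_0,\qquad \bar s=x^2-c_0-\lambda w,\qquad Y=y-y_0.$$
Then
$$\Phi-(y^2+\bar s)^2=(a_0+2\lambda w)Y^2+4\lambda y_0wY+(2\lambda-\lambda^2)w^2+Q_1 .$$
For a small fixed $\lambda>0$, the coefficient of $Y^2$ is positive, and the determinant is nonnegative and locally comparable to $w^2+Q_1$. Thus $\bar s$ is a separator. Let $2j$ be the number of real zeros of $w^2+Q_1$, with multiplicity. Then $\Delta^\Phi(x,\bar s(x))$ has exactly $2j$ real zeros.

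Every separator $s'$ for $\Phi$ satisfies $(y_0^2+s')^2\le\Phi(x,y_0)=w^2+Q_1$. The difference of two polynomial separators therefore has at least $j$ zeros, and vanishes if its degree is less than $j$.

If $Q$ is a positive constant, take $\bar s=x^2-c_0-\lambda(1+x^2)$ instead. For small $\lambda$, the matrix $N(\bar s)$ is positive definite everywhere, and we put $j=0$.

Now minimize the violation on $[-1,1]$, with weight $t^2+x^2$, over the functions $s=t^2\bar s(x/t)+p$ with $\deg p<j$. By (4) and the uniqueness just proved, $t^{-2}p(tx)\to0$. The leading coefficient $1-\lambda$ of $\bar s$ lies strictly between $\kappa_1=-1$ and $\kappa_2=1$. Hence $s_1<s<s_2$ on $Rt\le|x|\le1$, for some fixed $R$.

If the violation were positive, the argument of Lemma 8 on an interval would give $j+1$ points of alternating violation. Then $\Delta(x,s(x))$ would have two zeros between consecutive points, and one more at each end. This makes $2j+2$ real zeros in $|x|\le Rt$. But
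$$t^{-6}\Delta(tx,s(tx))\to\Delta^\Phi(x,\bar s(x))$$
locally uniformly on $\mathbb C$, which contradicts Hurwitz's theorem. Hence $s$ is a separator.

In both (a) and (b), $P$ is resolved at $z_0$ at scale $1$.

*(c) $\Phi=(x^2+y^2-c_0)^2$ with $c_0>0$.* The Appendix shows that $P$ is resolved at $z_0$ at scale $\sqrt t$. ∎

### D. A Criterion in Two Variables

For $L\in[h,1]$, put $l_1=h^2/L$ and $l_2=h^2/\sqrt L$. An *$L$-rectangle* is a set
$$\{z+\xi_1e_1+\xi_2e_2:\ \xi_i\in\mathbb C,\ |\xi_i|\le c\,l_i\},$$
with real centre $z$, a real orthonormal frame $e_1,e_2$, and $c>0$ depending only on $K$.

**Proposition 10 (Planar Criterion).** *Let $F\in\mathcal F_2(K)$ and $h\in[1/k,1]$. Suppose that some derivative of order at most four has modulus at least $1/K$ at a real point of $B(0,1/(2K))$. Then $F$ is resolved there at scale $h$, unless $|F|\le Cl_2^4$ on some $L$-rectangle. The constant $C$ depends only on $K$.*

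*Proof.* By Lemma 5, we may assume that the derivatives of order at most three are small. Choose the $y$-axis along a direction with a large fourth derivative. Weierstrass preparation gives
$$F=e\,P(x,y+\psi(x))$$
on a fixed neighbourhood. Here $e$ is a positive unit, $P$ is prepared, and $\psi$ is bounded and holomorphic. The given point has $x=0$.

Let $L$ be the following number, clipped to $[h,1]$:
$$\max_{i+j\le4,\ j\le2}|\partial_x^i\partial_y^jP(0)|^{1/(6-i-3j/2)}.$$
Put $\widetilde P=L^{-6}P(Lx,L^{3/2}y)$. On a fixed ball, this is a bounded function plus a quintic form. The quintic form is odd and is bounded below because $\widetilde P\ge0$, so it is bounded too. Thus $\widetilde P$ is prepared.

If $L>h$, its degree-four Taylor polynomial stays away from $y^4$. By Proposition 9, either $\widetilde P$ is strip-resolved at scale $h/L$, or $t_{\widetilde P}(z)<\tau:=(h/L)^2$ at a nearby point $z$. In the first case, $P$ is strip-resolved at scale $h$, and so $F$ is resolved at scale $h$.

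In the second case, $\widetilde P=O(\tau^4)$ on a complex ball of radius $\asymp\tau$. This is also true when $L=h$. Undoing the scaling gives $P=O(l_2^4)$ on a box with sides $\asymp L\tau=l_1$ and $\asymp L^{3/2}\tau=l_2$. On this box, $\psi$ differs from an affine function by $O(l_1^2)$, and $l_1^2\le l_2$. Its image therefore contains an $L$-rectangle. ∎

## VI. Volume of the Unresolved Costs

Let $\mathcal P_m$ be the space of real polynomials in $m$ variables of degree at most four with zero constant term.

**Proposition 11 (Exceptional Volume).** *Let $m\ge2$ and $h\in[1/k,1]$, and let $G$ be holomorphic on the ball of radius $1/K$. There is a set $E\subset\mathcal P_m$ with the following property. Every function*
$$f=G+p+a\in\mathcal F_m(K),\qquad p\in\mathcal P_m\setminus E,\quad a\in\mathbb R,$$
*is resolved at scale $h$ at every real point of $B(0,1/(2K))$. The volume of $E$ is $O(h^{28})$ for $m=2$, and $O(h^{28}\log k)$ for $m\ge3$. All bounds are uniform in $G$.*

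*Proof.* The sets constructed below are described by inequalities on derivatives at finitely many points. They are measurable, jointly with any parameters on which $G$ depends continuously. By Cauchy's estimates, the polynomials $p$ that give members of $\mathcal F_m(K)$ lie in a set of bounded diameter.

*Step 1: the planar criterion.* Let $m=2$. We may round $L$ to a dyadic value by changing constants. Every $L$-rectangle contains a comparable rectangle from a fixed list with $O(l_1/l_2)$ directions and $O((l_1l_2)^{-1})$ centres per direction.

If $f=O(l_2^4)$ on a listed rectangle, its Taylor coefficient of bidegree $(i,j)$ there is $O(l_1^{-i}l_2^{4-j})$. There are 14 pairs with $1\le i+j\le4$, and $\sum i=\sum j=20$. These conditions confine $p$ to volume $O(l_1^{-20}l_2^{36})$. Summing over the list gives
$$O(l_1^{-20}l_2^{34})=O(h^{28}L^3).$$
The sum over dyadic $L$ is $O(h^{28})$. By Proposition 10, this proves the assertion at points where a derivative of order at most four is bounded away from zero.

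*Step 2: removing a variable.* Let $m\ge3$, and assume the proposition for $m-1$. Consider points where a derivative of order at most three is bounded away from zero. If $f$ is a positive unit near the point, it is resolved. Otherwise, use the splitting in Lemma 5.

Boundedly many small balls and coordinates $z$ cover all possibilities. Fix one such choice, and fix the coefficients of all monomials of $p$ that involve $z$. This determines $\partial_zf$, and hence $z_*$. The reduced function is $G'(u)+p'(u)+a$, where $p'\in\mathcal P_{m-1}$ consists of the remaining coefficients. Induction and Fubini's theorem give, at these points, the volume bound for $m-1$ variables.

*Step 3: rescaling.* Put $(b,j)=(6,4)$ if $m=2$, and $(b,j)=(4,3)$ if $m\ge3$. At a point $x$, take
$$\max_{|\alpha|\le j}|\partial^\alpha f(x)|^{1/(b-|\alpha|)},$$
clip it to $[h,1]$, and round it up to a dyadic value $\rho$. Choose a nearby point $x_0$ in a grid whose spacing is a small fixed multiple of $\rho$. Put
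$$\tilde f(\xi)=\rho^{-b}f(x_0+\rho\xi).$$
This function belongs to $\mathcal F_m(K')$ for a fixed $K'$. When $m=2$, its quintic part is bounded by nonnegativity, as in Proposition 10.

The rescaled functions again have the form $\tilde G+\tilde p+\tilde a$. The affine map $\tilde p\mapsto p$ multiplies volume by $\rho^{B}$, where $B=\sum_{1\le|\alpha|\le4}(b-|\alpha|)$. There are $O(\rho^{-m})$ grid points. Put $e_m=B-m$. Then
$$e_2=42,\qquad e_3=28,\qquad e_m>28\quad(m>3).$$

For $\rho<2h$, discard all admissible $\tilde p$, at a cost of $O(h^{e_m})$. For larger $\rho$, a derivative of $\tilde f$ of order at most $j$ is bounded away from zero at the image of $x$. Step 1 or Step 2 then applies with $h/\rho$ in place of $h$. The total volume is
$$O\Big(h^{e_m}+\sum_{\rho\ \text{dyadic in }[h,1]}\rho^{e_m}(h/\rho)^{28}\Big),$$
with an additional factor $\log k$ when $m>3$. The sum produces a logarithm only when $m=3$. ∎

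## VII. Proof of the Main Theorem

The uncertified costs form a cone. Their Gaussian probability is therefore at most a constant times their volume in the unit ball of $\mathcal L$. The Gaussian density is also bounded below on every bounded set. Both statements are uniform for bounded means, so it suffices to estimate volumes in fixed balls.

### A. The Upper Bound

*Step 1: local resolution.* We claim that, outside a set $E_k$ of volume $O(k^{-28}\log k)$, the function $f-f^*$ is resolved at scale $1/k$ at every point of $X$.

In (S1), cover $X$ by finitely many analytic charts whose coordinates are ambient affine functions. In each chart, $\mathcal P_n$ is a subspace of $\mathcal L$. Apply Proposition 11 and Fubini's theorem.

In (S2), the costs restrict to the 35-dimensional space of quartic forms in a unit quaternion. Any two rotations lie in a fixed ball $|u|\le R$ in one of finitely many affine quaternion charts. Choose such a chart containing the given point and a minimizer. There,
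$$(1+|u|^2)^2(f-f^*)=p-\min_{|u|\le R}p,\qquad p\in\mathcal P_3 .$$
This formula expresses $f$ as a Lipschitz function of the 35 variables $(p,f^*)$. Proposition 11, with $G=0$, gives the claim.

*Step 2: approximate certificates.* Scale the coordinates so that $X$ lies in the interior of the cube $[-1,1]^N$. Fix $\eta>0$ and a large $M$, and let $f\notin E_k$.

Use a smooth partition of unity of the form $\sum\chi_i^2=1$, at scale $\asymp k^{-1-\eta}$ and with bounded overlap. It gives
$$f-f^*=g\cdot g+O(k^{-M})\quad\text{on }X.$$
The vector $g$ has $k^{O(1)}$ components, and $\|g\|_{C^j}=O(k^{(1+\eta)j})$ for every $j$.

Let $\pi$ be a smooth tubular retraction onto $X$, and let $\chi$ be a fixed cutoff equal to one near $X$. The function $f-f^*-\chi^2(f\circ\pi-f^*)$ vanishes on $X$. By the constraint qualification, it equals $\sum\lambda_l\gamma_l$ with smooth $\lambda_l$. We can choose the $\lambda_l$ linearly in the polynomial $f-f^*$, so their derivatives are bounded independently of $k$.

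Apply Jackson's theorem to $\chi\,(g\circ\pi)$ and to the $\lambda_l$, with degree $R=\lceil k^{1+2\eta}\rceil$ and $j$ large. We obtain a polynomial identity of degree $O(R)$,
$$f-f^*=s\cdot s+\sum_l\lambda_l'\gamma_l+e,\qquad |s|=O(1),\quad |e|=O(k^{-M})\ \text{on the cube}. \tag{5}$$

*Step 3: exact certificates with a margin.* Let $x^*$ be a minimizer of $f\notin E_k$, and let $\delta\asymp k^{-28}$. We show that, for large $k$,
$$f-f^*+\tfrac\delta2|x-x^*|^2\in\Sigma_{O(R)}. \tag{6}$$

By (5), $s(x^*)=O(k^{-M/2})$. Replace $s$ by $s-s(x^*)$. The new error is $O(k^{-M/2})$ and vanishes at $x^*$, and its gradient there is normal to $X$. Subtract a constant linear combination of the $\gamma_l$ to remove this gradient. Taylor's formula and Markov's inequality then give
$$e=(x-x^*)^\top A(x)(x-x^*),$$
where $A$ is a symmetric matrix polynomial of degree $O(R)$. The sum of the norms of its coefficients in the tensor Chebyshev basis $T_\alpha$ is at most $k^{-M/2}R^{O(1)}$, with an exponent independent of $M$. This is $o(\delta)$ if $M$ is large.

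Diagonalizing each coefficient shows that $\frac\delta2I+A$ is a nonnegative combination of matrices $vv^\top$ and $(1\pm T_\alpha)vv^\top$. Finally,
$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12(1-T_\alpha^2)\in\Sigma_{O(R)}.$$
To see the membership, telescope over the coordinates and use $1-T_j^2=(1-x^2)U_{j-1}^2$. By Tool 2, each $1-x_i^2$ has a certificate of fixed degree. This proves (6).

*Step 4: most costs have a margin.* Put $\lambda=k^{-28}$. Let $W$ be the closed set of costs with a minimizer $x^*$ such that $f-f^*\ge\lambda|x-x^*|^2$ on $X$. We bound its complement by the standard contact-set argument of Alexandrov.

Fix the part $f_0$ of the cost other than its linear terms. For $v\in\mathbb R^N$, choose a minimizer $x(v)$ of $f_0-\lambda|x|^2+v\cdot x$, and put $S(v)=v-2\lambda x(v)$. Completing the square shows that $f_0+S(v)\cdot x\in W$.

Optimality gives $(v-v')\cdot(x(v)-x(v'))\le0$, so $|S(v)-S(v')|\ge|v-v'|$. Thus $S$ does not decrease outer volume, and it moves points by $O(\lambda)$. The complement of $W$ therefore has volume $O(\lambda)$ in every fixed ball.

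For $f,f'\in W$, adding the two growth inequalities gives
$$|x^*(f)-x^*(f')|\lesssim\|f-f'\|/\lambda .$$
Take $\delta=c\lambda$ with $c$ small, and define $\Psi(f)=f-\delta|x-x^*(f)|^2\in\mathcal L$. Then $\|\Psi(f)-\Psi(f')\|\ge\frac12\|f-f'\|$ on $W$. Hence $\Psi^{-1}(E_k)$ has volume $O(k^{-28}\log k)$.

The cost $\Psi(f)$ has the same minimizer and minimum as $f$. If $\Psi(f)\notin E_k$, then (6) applied to $\Psi(f)$ gives
$$f-f^*-\tfrac\delta2|x-x^*|^2\in\Sigma_{O(R)}.$$
Order $O(k^{1+2\eta})$ therefore certifies all costs outside a set of volume $O(k^{-28}\log k)$. Since $\eta$ is arbitrary, the upper bound follows. ∎

### B. The Lower Bound

The polynomial $1+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3$ is nonnegative and is not SOS [17]. The SOS cone is closed. Adding a small multiple of $1+|u|^4$ therefore gives a positive, non-SOS quartic $\Phi$ with positive definite leading form $\Phi_4$. The polynomial $\Phi-\min\Phi$ is not SOS either.

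*Step 1: a family of costs.* In (S1), choose affine coordinates $(u,z,\nu)$ centred at a point of $X$. Here $u\in\mathbb R^3$ and $z\in\mathbb R^{n-3}$ are tangent, and $\nu$ is normal. Put $f^\sharp=\Phi_4(u)+|z|^2+|\nu|^4$. In (S2), let $f^\sharp$ be $\Phi_4$ of the vector part of the quaternion, and let $u$ be the affine chart at the identity.

In both cases, $f^\sharp$ has a unique minimizer. All minimizers of nearby costs lie in a small chart about it. Eliminate $z$, if present, by minimization. This gives an analytic function $F_f(u)$, and $F_{f^\sharp}=\Phi_4+O(|u|^5)$.

Let $\epsilon>0$ be small and fixed, and put $t=\epsilon/r$. For $u_0$ in a sufficiently small fixed ball, let $A(u_0)$ consist of the costs near $f^\sharp$ for which the degree-four Taylor polynomial of
$$t^{-4}\big(F_f(u_0+t\xi)-F_f(u_0)\big)$$
is within $\epsilon$ of $\Phi-\Phi(0)$.

The map from $f$ to the nonconstant 4-jet of $F_f$ at $u_0$ is a submersion, uniformly in $u_0$. The allowed jets form a box near $\Phi_4$ of volume $\asymp t^{9+12+10}$. Hence $A(u_0)$ has volume at least $c_\epsilon t^{31}$.

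Let $f\in A(u_0)$. Since $\Phi_4$ is definite and the chart is small,
$$F_f(u)-F_f(u_0)\ge c|u-u_0|^4-Ct^4 .$$
Every minimizer therefore has $u$ within $O(t)$ of $u_0$. It follows that $F_f-f^*\lesssim(t+|u-u_0|)^4$, and that
$$t^{-4}\big(F_f(u_0+t\xi)-f^*\big)=\Phi(\xi)-\min\Phi+O(\epsilon)\qquad(|\xi|\le1). \tag{7}$$
The sets $A(u_0)$ are disjoint when the centres are separated by a large multiple of $t$. Their union thus has volume at least $c_\epsilon t^{28}$.

*Step 2: these costs have a gap.* Let $f\in A(u_0)$, and suppose that $f-f^*+\epsilon t^4=g\cdot g$ on $X$ with $\deg g\le r$. Restrict $g$ to the critical manifold parametrized by $u$, and then to a line $u=u_0+we$ with $e$ a real unit vector.

The result $\hat g(w)$ is holomorphic on a fixed disc, where it is bounded by $C^r$ by Tool 6. On the real diameter, it is $O((1/r+|w|)^2)$. The function
$$\log|\hat g(w)|-2\log|w+i/r|$$
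is subharmonic on the upper half-disc. It is at most $C$ on the diameter and at most $Cr$ on the arc. At points with $|w|\le1/r$, the arc has harmonic measure $O(1/r)$. Using symmetry for the lower half-disc, we obtain $|\hat g|\lesssim r^{-2}$ on $|w|\le1/r$.

For $|w|\le t$, the error of the quadratic Taylor polynomial of $\hat g$ is therefore $O(r^{-2}(rt)^3)=O(\epsilon t^2)$. By (7), $\Phi-\min\Phi$ is within $O(\epsilon)$ of a sum of squares of quadratics on the unit ball. The implied constant is independent of $\epsilon$, so this is impossible for small $\epsilon$.

Hence $f^*-f_r\ge\epsilon^5r^{-4}$ on a set of volume at least $cr^{-28}$, for all large $r$. Smaller orders follow from the monotonicity of $f_r$. This completes the proof of Theorem 1. ∎

## VIII. Conclusion and Future Work

In settings (S1) and (S2), the probability that a Gaussian cost escapes certification at order $r$ has exponent exactly 28. With Gaussian perturbations of bounded costs, the order needed for an entire training run therefore grows very slowly with the length of the run.

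The result is asymptotic. Its constants come from compactness arguments and depend on the dimension, so it does not predict failure rates at the first few orders. The Gaussian model perturbs every coefficient of the cost, which sensor noise need not do. We have not treated inequality constraints, parameter-dependent constraints, or quadratic costs on several rotations. It also remains open whether the factor $r^\varepsilon$ can be removed.

## Appendix: A Collapsing Circle

We finish case (c) of Proposition 9. Multiply $t$ by a constant so that $\Phi=q^2$, where $q=|\zeta|^2-1$ and $\zeta=\xi_1+i\xi_2$. Recall that $t\lesssim k^{-\eta/2}$. Fix an even integer $D\ge4M/\eta+6$. Constants below may depend on $D$.

### A. A Balanced Factorization

**Lemma 12.** *Let $0<t\le1$, and let $\psi\ge0$ be a trigonometric polynomial of degree at most $D$ with $|\psi_j|\le\epsilon^2t^{(|j|-4)_+}$. Then $\psi=|B|^2$ on the unit circle, for a complex Laurent polynomial $B$ of degree at most $D/2$ with*
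$$|B_j|\le C\epsilon\, t^{(|j|-5/2)_+}. \tag{8}$$

*Proof.* By the Fejér–Riesz theorem, $\psi=A\prod_{i=1}^D|1-z_i\zeta|^2$, with $1\ge|z_1|\ge\dots\ge|z_D|$. Put $m_i=\max(1,|z_i|/t)$. Jensen's formula on the circles of radii $1$ and $1/t$ gives
$$A\lesssim\epsilon^2,\qquad A\prod_im_i\lesssim\epsilon^2t^{-4}.$$
Take
$$B=\sqrt A\prod_{i\text{ odd}}(1-z_i\zeta)\prod_{i\text{ even}}(1-\bar z_i/\zeta).$$
Since the $m_i$ decrease and $m_1\le1/t$, both $\prod_{i\text{ odd}}m_i^2$ and $\prod_{i\text{ even}}m_i^2$ are at most $t^{-1}\prod_im_i$. Thus $|B|\lesssim\epsilon t^{-5/2}$ on the circles of radii $t$ and $1/t$, and $|B|\lesssim\epsilon$ on the unit circle. Cauchy's estimates give (8). ∎

### B. Moving the Circle

For a polynomial $H$ in $\zeta$ and $\bar\zeta$, let $\|H\|_a$ be the least $C$ such that, for every $j$, its coefficients of degree $j$ have modulus at most $Ct^{(j-a)_+}$. For bounded degrees, $\|HH'\|_{a+b}\lesssim\|H\|_a\|H'\|_b$.

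Let $F$ be the degree-$D$ Taylor polynomial of $t^{-4}P(z_0+t\xi)$. The Taylor coefficients of $P$ of degree at least five tend to zero, so $\|F-q^2\|_4\to0$. Choose $\epsilon\to0$ with $\epsilon^2\ge\|F-q^2\|_4+t^{D-4}$.

Let $\mathcal V$ be the compact convex set of displacements
$$\nu=\nu_0\zeta+\sum_{j=1}^{D-2}\nu_j\bar\zeta^{\,j-1},\qquad \nu_0\in\mathbb R,\quad |\nu_j|\le\epsilon t^{(j-2)_+}\quad(0\le j\le D-2).$$
Then $\|\nu\|_1\lesssim\epsilon$. Without the bounds on $\nu_j$, the restriction of $\operatorname{Re}(\bar\zeta\nu)$ to the unit circle parametrizes bijectively the real trigonometric polynomials of degree at most $D-2$.

Let $F_\nu$ be the truncation of $F(\zeta+\nu)$ to degree $D$, plus $t^{D-4}$. The two truncation errors are $O(t^{D-3})$ on the circle, so $F_\nu\ge0$ there. Expanding gives
$$F_\nu=q^2+4q\operatorname{Re}(\bar\zeta\nu)+R_\nu,\qquad\|R_\nu\|_4=O(\epsilon^2).$$

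Extend Laurent polynomials harmonically, by replacing $\zeta^{-j}$ with $\bar\zeta^j$. Let $\mathcal G$ be the convex hull of the polynomials $|B|^2$ with $\deg B\le D/2$ and $B$ satisfying (8), for a sufficiently large constant. This is a compact set of SOS polynomials. By Lemma 12, for each $\nu\in\mathcal V$, some $G\in\mathcal G$ equals $R_\nu$ on the circle.

Define a linear map from polynomials to trigonometric polynomials by
$$\mathsf T(\zeta^a\bar\zeta^b)=\min(a,b)\,\zeta^{a-b}.$$
It satisfies $\mathsf T(qH)=H$ on the circle. Hence a polynomial that vanishes on the circle and is annihilated by $\mathsf T$ is divisible by $q^2$.

Frequency $j$ of $\mathsf T R_\nu$ comes only from degrees at least $|j|+2$. Frequency $j$ of $\mathsf T|B|^2$ comes only from products containing a coefficient $B_i$ with $|i|\ge|j|+1$. In both cases, the coefficient is $O(\epsilon^2t^{(|j|-2)_+})$, and it vanishes for $|j|>D-2$.

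Associate to $\nu$ all displacements $\nu'$ such that, on the circle,
$$4\operatorname{Re}(\bar\zeta\nu')=\mathsf T(G-R_\nu)\quad\text{and}\quad G=R_\nu\quad\text{for some }G\in\mathcal G .$$
This set is nonempty and convex, and it lies in $\mathcal V$ once $\epsilon$ is small. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point. There, $F_\nu-G$ vanishes on the circle and $\mathsf T(F_\nu-G)=0$. Consequently
$$F_\nu=e\,q^2+G$$
for a real polynomial $e$.

Put $\Lambda=t^{-1/2}$. On the complex ball $|\xi|\le\Lambda$, the coefficient bounds give
$$F_\nu-q^2=O(\epsilon\Lambda^4),\qquad G=O(\epsilon^2\Lambda^4),\qquad \nu=O(\epsilon\Lambda).$$
Thus $(e-1)q^2=o(\Lambda^4)$. All degrees are bounded, and $\Lambda^{-4}q^2(\Lambda\xi)$ tends to a nonzero polynomial. It follows that $e\to1$ uniformly on this ball, so $e$ has a bounded holomorphic square root. The coordinate change $\zeta\mapsto\zeta+\nu$ is also holomorphically invertible on a ball of comparable size.

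Finally, return to the variables of $P$. The ball now has radius $\asymp t\Lambda=\sqrt t$. The discarded terms and the added constant are $O(t^{D/2})=O(k^{-M})$ there. Hence $P$ is resolved at $z_0$ at scale $\sqrt t$. ∎
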